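# The Asymptotic Loss of Polygonal Fits to Curved Concave Densities, and a Corrected Slope Heuristic

Claude

*Autonomous unpublished manuscript*

### Abstract

Polygonal distributions are finite mixtures of triangular distributions on the unit interval. We study the $g$-component maximum likelihood (ML) fit to $n$ independent observations from any concave density whose second derivative is not almost everywhere zero. We obtain the first-order behavior in probability of the log-likelihood ratio and of the Kullback–Leibler (KL) loss, uniformly over diverging $g$. Both are described by one universal function, which is defined variationally. When $g$ is chosen with a penalty of $\lambda=o(n)$ per component, $n$ times the loss is asymptotic to three fifths of the log-likelihood ratio plus two fifths of the penalty paid. This identity gives a selection rule, free of unknown constants, whose loss is asymptotic to that of the best $g$. It also replaces the factor 2 of the slope heuristic by a differential relation, which gives $8/5$ for large models.

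## 1 Introduction

The number of components of a mixture is usually chosen by penalizing the maximized log-likelihood. For density estimation, the ideal penalty is the amount by which the log-likelihood overstates the quality of the fit. The slope heuristic of Birgé & Massart (2007) takes this amount to be twice the *minimal penalty*, which is the log-likelihood gained over the best density in the model. The heuristic has been proved for least squares over various collections of linear models (cf. Arlot & Massart (2009) and Lerasle (2012)). It is widely applied to mixtures on empirical grounds; see Baudry et al. (2012) and Arlot (2019).

We consider the polygonal distributions of Karlis & Xekalaki (2008). Let $f(x;\theta)=2\min\{x/\theta,(1-x)/(1-\theta)\}$ be the triangular density on $[0,1]$ with mode $\theta$, where $f(x;0)=2(1-x)$ and $f(x;1)=2x$. Define

$$\mathcal F_g=\Big\{\sum_{i=1}^g\pi_if(\cdot\,;\theta_i):\pi_i\ge0,\ \sum_{i=1}^g\pi_i=1,\ \theta_i\in[0,1]\Big\},\qquad \mathcal F_\infty=\bigcup_g\mathcal F_g .$$

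A member of $\mathcal F_g$ is concave and piecewise linear, with at most $g$ kinks. Conversely, a concave density with $k$ linear pieces belongs to $\mathcal F_{k+1}$.

Nguyen & McLachlan (2017, Thm. 3) bounded the Hellinger risk of penalized ML over these classes by an unspecified multiple of a KL approximation error plus a penalty. They noted that this is not a true oracle inequality, and suggested calibrating the penalty by the slope heuristic. For the analogous problem of convex regression with $k$ pieces, Shen et al. (2020) obtained an oracle inequality with a remainder of order $k\log\log(16n/k)/n$. Dalalyan & Sebbar (2017) obtained KL oracle inequalities with leading constant one for mixtures whose components are fixed in advance. None of these bounds identifies the leading term of the loss when $g$ has the optimal order $n^{1/5}$. Likelihood cross-validation can match an oracle under boundedness conditions (van der Laan et al., 2004), but it does not identify that term either.

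Let $X_1,\dots,X_n$ be an IID (independent and identically distributed) sample from a concave density $f_0$ on $[0,1]$. Write

$$L(f)=\sum_{j=1}^n\log f(X_j),\qquad K(f)=\int f_0\log(f_0/f).$$

Let $\hat f_g$ be any maximizer of $L$ over $\mathcal F_g$, and put $L_g=L(\hat f_g)$. By Carathéodory's theorem, $L_g$ takes a constant value $L_\infty$ for $g>n$. The derivative $f_0''$ exists almost everywhere, and our only further assumption is that

$$A=\int_0^1\big\{f_0''(x)^2/f_0(x)\big\}^{1/5}\,\mathrm dx>0. \tag{1}$$

This holds for every twice continuously differentiable concave density that is not affine. It allows kinks, linear stretches, and zeros at the end points, but it excludes densities that are themselves polygonal. We put $N=An^{1/5}$.

Under these assumptions, we show firstly that $L_g-L(f_0)$ and $nK(\hat f_g)$ are, to first order, $N$ times universal functions of $g/N$, uniformly over diverging $g$ (Theorem 1). Secondly, if $\hat g$ maximizes $L_g-\lambda g$, where $0\le\lambda=o(n)$, then (Theorem 2)

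$$nK(\hat f_{\hat g})=\{1+o_P(1)\}\Big[\tfrac35\{L_{\hat g}-L(f_0)\}+\tfrac25\lambda\hat g\Big]. \tag{2}$$

Thirdly, since the only unknown on the right is common to all models, (2) yields a rule that is asymptotically efficient in the sense of Shibata (1981) (Theorem 3). Finally, we obtain the limiting relation between the minimal and ideal penalties (Proposition 5).

The proof multiplies the deterministic part of the log-likelihood by a parameter $\beta$. The limit of the resulting maximum depends on $\beta$ only through a change of scale, and its derivative in $\beta$ gives the loss. Several ingredients are borrowed. The local model, a parabola in white noise, is that of Groeneboom et al. (2001). Comparing free and constrained boundary conditions is standard for subadditive functionals (cf. Yukich (1998)), and differentiating a limit of convex functions is standard in statistical mechanics. A one-parameter relative of (2) links the maximum of Brownian motion minus a parabola to the second moment of its location (Groeneboom, 2011; Janson, 2013).

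## 2 Gaussian Approximation of the Log-Likelihood

Throughout, $C$ denotes a constant that may change between occurrences, $\|\cdot\|$ is the $\mathcal L_2$-norm, and $|H|$ is the Lebesgue measure of $H$. Let $\mathcal C$ be the class of continuous concave densities on $[0,1]$. For any concave $f$ that is positive on $(0,1)$, put $s_f=\log(f/f_0)$ and

$$S(f)=\sum_{j=1}^ns_f(X_j)-n\int f_0s_f,\qquad R(f)=n\int f_0\,(e^{s_f}-1-s_f).$$

If $f\in\mathcal C$, then $R(f)=nK(f)$ and $S(f)-R(f)=L(f)-L(f_0)$. Dividing $f$ by its integral leaves $S$ unchanged and does not increase $R$.

Concavity and positivity give $-1/(1-x)\le f'/f\le1/x$. For $f\in\mathcal C$ we also have $f(1/2)\ge1$ and $\max f\le2$. Hence

$$|s_f'(x)|\le\frac1{x(1-x)},\qquad\text{and}\qquad 2\min\{x,1-x\}\le f(x)\le2\ \text{ if }f\in\mathcal C. \tag{3}$$

Let $J_l=[2^{-l-1},2^{-l}]$, for $l\ge1$. The reflections of these intervals about $1/2$ are always treated in the same way. On $J_l$, $f$ varies by a factor of at most two, and $|f'|\le f/|J_l|$. Thus $\int_{J_l}|f_0''|\le2\max_{J_l}f_0/|J_l|$. By Hölder's inequality, $J_l$ contributes at most $C|J_l|^{1/5}$ to (1), so $A$ is finite.

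**Lemma 1** (Bronshtein, 1976). *The concave functions on $[0,1]$ that are bounded by $a$ and are $a$-Lipschitz have $\epsilon$-entropy at most $C(a/\epsilon)^{1/2}$ in the supremum norm.*

**Lemma 2.** *(i) For $f\in\mathcal C$, $\|s_f\sqrt{f_0}\|^2\le CK(f)$. (ii) The class $\mathcal C$ has $\epsilon$-entropy at most $C\epsilon^{-1/2}$ in the metric*

$$d(f_1,f_2)=\sup_{0<x<1}\{x(1-x)\}^{1/4}\,|\log f_1(x)-\log f_2(x)|.$$

*Proof.* (i) We have $\int f_0\min\{s_f^2,1\}\le CK(f)$. By (3), $|s_f(1/2)|\le\log2$, and $s_f$ oscillates by less than 2 on each $J_l$. Suppose that $|s_f|$ exceeds 3 on some $J_l$, and take the first such $l$. Then $|s_f|\ge1$ on $J_l$, and $|s_f|\le5+2i$ on $J_{l+i}$. Since $f_0(x)/(1-x)$ is non-decreasing, $\int_{J_{l+i}}f_0\le2^{1-i}\int_{J_l}f_0$. Summing over $i\ge0$ bounds the contribution of these intervals to $\int f_0s_f^2$ by $C\int_{J_l}f_0\le CK(f)$. On all other intervals, $|s_f|\le3$.

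(ii) After $J_l$ is rescaled to unit length, $\log f$ is concave, 1-Lipschitz, and bounded by $l+1$. We apply Lemma 1 with accuracy $2^{l/4}\epsilon$ and sum over $l$. □

For a Brownian motion $W$, write $W(w)=\int w\,\mathrm dW$. Our integrands are piecewise locally absolutely continuous, and we define the integrals pathwise by integration by parts. This gives continuous versions of the processes below.

Suppose that $\|w_f\|\le\rho$ and $\|w_{f_1}-w_{f_2}\|\le a\,d(f_1,f_2)$ on a subset of $\mathcal C$. The entropy integral bound of Dudley (1967) and Lemma 2 give

$$E\sup_f|W(w_f)|\le C\rho+C\int_0^\rho(a/\epsilon)^{1/4}\,\mathrm d\epsilon\le C(\rho+a^{1/4}\rho^{3/4}). \tag{4}$$

For $M\ge1$, put $\mathcal C_M=\{f\in\mathcal C:R(f)\le Mn^{1/5}\}$. If $H$ is a deterministic finite union of intervals, then (4) applies to $w_f=1_Hs_f\sqrt{f_0}$ with $a=C|H|^{1/4}$ and $\rho=CM^{1/2}n^{-2/5}$. Therefore

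$$E\sup_{f\in\mathcal C_M}\sqrt n\,\big|W(1_Hs_f\sqrt{f_0})\big|\le CM^{1/2}\big(|H|^{1/16}n^{1/5}+n^{1/10}\big). \tag{5}$$

Let $F_0$ be the distribution function of $f_0$, and let $\nu_n(x)=\#\{j:X_j\le x\}-nF_0(x)$.

**Lemma 3** (Komlós et al., 1975). *The sample and a Brownian bridge $U$ can be constructed on one probability space so that $\sup_x|\nu_n(x)-\sqrt n\,U(F_0(x))|=O_P(\log n)$.*

Enlarging the space, we may write $U(F_0(x))=W(1_{[0,x]}\sqrt{f_0})-F_0(x)W(\sqrt{f_0})$.

**Proposition 1.** *Uniformly over concave $f$ that are positive on $(0,1)$,*

$$S(f)=\sqrt n\,W(s_f\sqrt{f_0})+O_P(1)\big(\log^2n+\sqrt n\,\|s_f\sqrt{f_0}\|\big). \tag{6}$$

*Furthermore, for every $\eta>0$,*

$$\Xi_\eta:=\sup_{f\in\mathcal C}\{|S(f)|-\eta R(f)\}=O_P(n^{1/5}). \tag{7}$$

*Proof.* We have $S(f)=-\int\nu_ns_f'$. By (3), replacing $\nu_n$ by $\sqrt n\,U\circ F_0$ changes this by at most

$$\int_0^1\frac{|\nu_n(x)-\sqrt n\,U(F_0(x))|}{x(1-x)}\,\mathrm dx.$$

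The integral over $[1/n,1-1/n]$ is $O_P(\log^2n)$. The remainder has bounded expectation, because both processes have variance at most $Cnx(1-x)$. A second integration by parts gives $\sqrt n\{W(s_f\sqrt{f_0})-W(\sqrt{f_0})\int f_0s_f\}$, and (6) follows.

The error in (6) is harmless in (7), by Lemma 2(i). For the main term, apply (5) and Markov's inequality to each $\mathcal C_{2^i}$. The probability that $\sqrt n|W(s_f\sqrt{f_0})|-\eta R(f)$ exceeds $zn^{1/5}$ for some $f$ is at most $C\sum_{i\ge0}2^{i/2}/(z+\eta2^i)$, for $z\ge\eta$. This tends to zero as $z\to\infty$. □

## 3 Polygonal Fitting of a Parabola in White Noise

For an integer $T\ge3$, let $\mathcal U_T$ be the class of continuous $u$ on $[0,T]$ for which $u(t)-t^2/2$ is concave. Such a $u$ is the error made when $-t^2/2$ is fitted by a concave function. Let $k(u)\le\infty$ be the number of linear pieces of $u(t)-t^2/2$.

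We call $u$ *pinned* if $k(u)<\infty$, $u(0)=u(T)=0$, and $u'(0+)\le0\le u'(T-)$. A pinned function satisfies $u(t)\le\min\{t,T-t\}^2/2$. Pinned functions placed end to end form a pinned function, and $k$ is subadditive under this operation. Two examples are the chord $t(t-T)/2$, which has one piece, and $u^\circ(t)=\operatorname{dist}(t,\mathbb Z)^2/2$, which has $T+1$.

Define

$$Q(u)=\int_0^Tu\,\mathrm dW-\tfrac12\|u\|^2,\qquad \bar Q(u)=\int_1^{T-1}u\,\mathrm dW-\tfrac12\|u\|^2,$$

where both norms are over $[0,T]$. Let $Z_j$ be the oscillation of $W$ on the cell $[j,j+1]$.

**Lemma 4.** *If $u\in\mathcal U_T$ and $1\le j\le T-2$, then $|u|+|u'|\le C(1+\|u1_{[j-1,j+2]}\|)$ on $(j,j+1)$. If $H$ is a union of such cells, then*

$$\Big|\int_Hu\,\mathrm dW\Big|\le C\Big(\sum_{[j,j+1]\subset H}Z_j^2\Big)^{1/2}(T+\|u\|^2)^{1/2}. \tag{8}$$

*If $u$ is pinned, then $H$ may also include the two end cells.*

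*Proof.* The function $p(t)=u(t)-(t-j)^2/2$ is concave. The first and last thirds of each neighboring cell contain points at which $|p|\le\sqrt3\,\|p1_{[j-1,j+2]}\|$. The chords through these two pairs of points bound the slopes of $p$ between the pairs, which proves the first claim. Integration by parts on each cell and the Cauchy–Schwarz inequality give (8). A pinned function can be extended by $u^\circ$ to $[-1,T+1]$. □

It follows that, for $\eta\in(0,1)$,

$$\bar Q(u)\le C_\eta\Big(T+\sum_jZ_j^2\Big)-\frac{1-\eta}2\|u\|^2. \tag{9}$$

The same bound holds for $Q(u)$ when $u$ is pinned.

We can now define the universal function. For integers $k\ge1$ and real $y>0$, put

$$\psi(T,k)=E\sup\{Q(u):u\text{ pinned},\ k(u)\le k\},\qquad \varphi(y)=\sup\Big\{\frac{\psi(T,k)}T:k<yT\Big\}. \tag{10}$$

By (9), $\varphi$ is bounded above, and it is plainly non-decreasing. Concatenation shows that $\psi$ is superadditive in $(T,k)$. Hence $\varphi$ is midpoint concave, and so concave and continuous. With $\Phi(\lambda)=\sup_y\{\varphi(y)-\lambda y\}$, we therefore have

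$$\varphi(y)=\inf_{\lambda\ge0}\{\Phi(\lambda)+\lambda y\},\qquad \varphi(\infty):=\sup_y\varphi(y)=\Phi(0). \tag{11}$$

Let $V_T(\lambda)$ be the supremum of $Q(u)-\lambda k(u)$ over pinned $u$. Let $\bar V_T(\lambda)$ be the supremum of $\bar Q(u)-\lambda k(u)$ over all $u\in\mathcal U_T$ with $k(u)<\infty$. The next result shows that freeing the boundary gains nothing to first order.

**Proposition 2.** *For $\lambda\ge0$, we have $EV_T(\lambda)\le T\Phi(\lambda)$ and $\limsup_{T\to\infty}E\bar V_T(\lambda)/T\le\Phi(\lambda)$.*

*Proof.* Let $Y(k)$ be the random supremum in the definition of $\psi(T,k)$. Fix $k_0$, and let $\kappa$ be the least maximizer of $Y(k)-\lambda k$ over $k\le k_0$. Concatenate $B$ independent copies of this problem, and fix $\epsilon>0$. By the law of large numbers, with probability tending to one there is a pinned function on $[0,BT]$ with at most $B(E\kappa+\epsilon)$ pieces and with $Q\ge B(EY(\kappa)-\epsilon)$. On the complementary event, use $B$ chords, for which $Q$ has root mean square $O(B)$. Letting $B\to\infty$ gives

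$$T\varphi\big((E\kappa+2\epsilon)/T\big)\ge EY(\kappa)-\epsilon .$$

Thus $E\{Y(\kappa)-\lambda\kappa\}\le T\Phi(\lambda)$. The first claim follows by monotone convergence as $k_0\to\infty$.

For the second claim, fix a small $\epsilon>0$, and allow $C$ to depend on $\lambda$. With probability tending to one, the sum of the $Z_j^2$ is at most $CT$ over all cells, and at most $C\epsilon T$ over the cells within $2\epsilon T$ of the ends. We work on this event.

By (9), any $u$ that does at least as well as $u^\circ$ in $\bar V_T(\lambda)$ has $\|u\|^2\le CT$. By averaging and Lemma 4, there are integers $t_1\in[\epsilon T,2\epsilon T]$ and $t_2\in[T-2\epsilon T,T-\epsilon T]$ at which $u$ and its inward derivative are bounded in absolute value by some $D=D(\epsilon,\lambda)$.

Fix an integer $c\ge2D+2$. Let $\tilde u=u$ on $[t_1,t_2]$, and for $z\ge0$ set

$$\tilde u(t_2+z)=\min\Big\{u(t_2)+u'(t_2-)z+\tfrac12z^2,\ \tfrac12\operatorname{dist}(z,\{c,c+1,\dots\})^2\Big\}.$$

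Define $\tilde u$ symmetrically to the left of $t_1$. The first expression is the smaller near $z=0$, and the second is the smaller for $z\ge c$. Hence, for large $T$, $\tilde u$ is pinned and $k(\tilde u)\le k(u)+4\epsilon T+2$.

Outside $[t_1,t_2]$, $\tilde u$ equals $u^\circ$ except on $2c$ cells, where it is bounded in terms of $c$. Applying (8) to both $u$ and $\tilde u$ outside $[t_1,t_2]$ gives

$$\bar V_T(\lambda)\le V_T(\lambda)+C\sqrt\epsilon\,T+O(1).$$

By (9) and comparison with $u^\circ$, both $V_T/T$ and $\bar V_T/T$ are bounded in mean square. We may therefore take expectations, let $T\to\infty$, and then let $\epsilon\to0$. □

Put $\alpha(y)=y^{-4}/1440$.

**Proposition 3.** *As $y\to0$, $\varphi(y)\sim-\alpha(y)$. Moreover, $\varphi(\infty)>0$, and $\varphi(y)=\varphi(\infty)$ for all sufficiently large $y$.*

*Proof.* On $[0,\ell]$, the least squares residual of $t^2/2$ from an affine function is $(t^2-\ell t+\ell^2/6)/2$. Its squared norm is $\ell^5/720$. By Jensen's inequality, $k(u)\le yT$ implies $\|u\|^2/2\ge T\alpha(y)$. Thus (9) gives $\varphi\le C_\eta-(1-\eta)\alpha$.

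Conversely, the periodic extension of this residual, with $\ell=1/y$, lies in $\mathcal U_T$. Proposition 2 then gives $\Phi(\lambda)\ge-\alpha(y)-\lambda y$, so $\varphi\ge-\alpha$ by (11). This proves the first claim.

Next, take a smooth $w\ne0$ with compact support in $(0,T)$. For small $\epsilon$, both $\pm\epsilon w$ lie in $\mathcal U_T$. Linear interpolation of $\pm\epsilon w-t^2/2$ on fine grids approximates them by pinned functions. Hence

$$T\Phi(0)\ge\epsilon E|W(w)|-\epsilon^2\|w\|^2/2>0.$$

Finally, the pinned functions with kinks on the grid of mesh $2^{-i}$, $i\ge1$, form a polyhedron in a finite-dimensional subspace of $\mathcal L_2$. The maximizer $\hat u$ of $Q$ over it is the projection of a standard Gaussian vector. The divergence of this projection is almost everywhere the dimension of the smallest face containing $\hat u$ (cf. Meyer & Woodroofe (2000)). That dimension is at least $k(\hat u)-3$, since the values at the kinks are locally free, apart from two end constraints. Stein's lemma gives

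$$Ek(\hat u)\le3+EW(\hat u)\le CT,$$

where the last step uses (8), (9), and $Q(\hat u)\ge Q(u^\circ)$.

As $i\to\infty$, $Q(\hat u)$ increases to $V_T(0)$, again by interpolation. Thus $T\Phi(\lambda)\ge EV_T(0)-C\lambda T$. Dividing by $T$ and taking the supremum over $T$ gives $\Phi(\lambda)\ge\Phi(0)-C\lambda$. By (11), $\varphi(y)=\Phi(0)$ for $y\ge C$. □

## 4 Likelihood and Loss of the Maximum Likelihood Estimator

For $\beta>0$ and $y\in(0,\infty]$, define

$$G_n(\beta,y)=N^{-1}\sup\{S(f)-\beta R(f):f\in\mathcal F_{\lfloor yN\rfloor}\}.$$

**Proposition 4.** *If $f_0$ is concave and satisfies (1), then $G_n(\beta,y)$ converges in probability to*

$$G(\beta,y)=\beta^{-3/5}\varphi(\beta^{-2/5}y).$$

*Proof.* We cover most of $[0,1]$ by short blocks on which $f_0$ is nearly quadratic, and then prove matching bounds.

*Blocks.* Fix $\epsilon>0$ and $T$, and put $m=-f_0''$. By the theorems of Egorov and Lusin, there are disjoint compact sets $\Gamma_+\subset\{m>0\}$ and $\Gamma_0\subset\{m=0\}$ in $(0,1)$, of total measure at least $1-\epsilon$, on which $m$ is continuous and

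$$f_0'(x+z)=f_0'(x)-m(x)z+o(z)$$

holds uniformly, for either one-sided derivative. Let $\mu=m$ on $\Gamma_+$ and $\mu=\epsilon$ on $\Gamma_0$.

Define blocks $I_i=[x_i,x_i+Th_i]$ successively. Here $x_i$ is the first point of $\Gamma_+\cup\Gamma_0$ at or beyond the end of the preceding block, and

$$h_i=\big\{f_0(x_i)/(n\beta^2\mu(x_i)^2)\big\}^{1/5}.$$

Call a block *curved* if $x_i\in\Gamma_+$, and *flat* otherwise. For large $n$, the blocks of each kind cover the corresponding compact set and lie within $O(n^{-1/5})$ of it. Their numbers $B_+$ and $B_0$ therefore satisfy

$$\frac{TB_+}{n^{1/5}}\to\beta^{2/5}A_\epsilon,\qquad \limsup_n\frac{TB_0}{n^{1/5}}\le C(\beta\epsilon)^{2/5}, \tag{12}$$

where $A_\epsilon=\int_{\Gamma_+}(m^2/f_0)^{1/5}$ tends to $A$ as $\epsilon\to0$.

Let $\tau_i$ be the second-order Taylor polynomial of $f_0$ at $x_i$. For $t\in[0,T]$, put

$$u_{i,f}(t)=\frac{(f-\tau_i)(x_i+h_it)}{\mu(x_i)h_i^2},\qquad W_i(t)=\frac{W(x_i+h_it)-W(x_i)}{\sqrt{h_i}}.$$

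The $W_i$ are independent Brownian motions. We write $Q_i$, $\bar Q_i$, and $\bar V_{T,i}$ for the associated functionals. If $f$ is concave, then $u_{i,f}\in\mathcal U_T$. Also,

$$\delta_n:=\max_i\sup_t\big(|u_{i,f_0}(t)|+|u_{i,f_0}'(t)|\big)\to0 .$$

Let $\Delta_f=\sum_i1_{I_i}(f-\tau_i)/\sqrt{f_0(x_i)}$. The choice of $h_i$ gives

$$\sqrt n\,W(1_{I_i}\Delta_f)=\beta^{-1}\int_0^Tu_{i,f}\,\mathrm dW_i,\qquad \beta n\|1_{I_i}\Delta_f\|^2=\beta^{-1}\|u_{i,f}\|^2, \tag{13}$$

and likewise on subintervals.

*Upper bound.* By (7), for large $M$ the densities outside $\mathcal C_M$ have $S-\beta R\le-\beta Mn^{1/5}/4$, with probability as close to one as we wish. It suffices to treat $\mathcal C_M$ for each fixed $M$.

The blocks lie in a fixed compact subinterval of $(0,1)$. There, members of $\mathcal C_M$ are uniformly Lipschitz, and hence converge uniformly to $f_0$ by Pinsker's inequality. Since also $|f_0-\tau_i|=o(n^{-2/5})$ on $I_i$, Taylor expansion gives, uniformly on $\mathcal C_M$,

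$$\big\|1_{\cup I_i}s_f\sqrt{f_0}-\Delta_f\big\|=o(n^{-2/5}),\qquad R(f)\ge\tfrac n2\|\Delta_f\|^2-o(n^{1/5}).$$

Let $H$ be the complement of $\bigcup_i[x_i+h_i,x_i+(T-1)h_i]$, so that $|H|\le\epsilon+2/T$. The map $f\mapsto w_f=1_{H^c}(s_f\sqrt{f_0}-\Delta_f)$ is Lipschitz from $(\mathcal C,d)$ to $\mathcal L_2$, with a constant that is free of $n$. By (4), $\sup_{\mathcal C_M}\sqrt n\,|W(w_f)|=o_P(n^{1/5})$.

Combining this with (5), (6), and (13) gives, uniformly on $\mathcal C_M$,

$$S(f)-\beta R(f)\le\beta^{-1}\sum_i\bar Q_i(u_{i,f})+\zeta_n+o_P(n^{1/5}),$$

where $\zeta_n\ge0$ and $\limsup_nn^{-1/5}E\zeta_n\le CM^{1/2}(\epsilon+2/T)^{1/16}$.

By (9), (12), and the law of large numbers, the flat blocks contribute at most $\{C(\beta\epsilon)^{2/5}+o_P(1)\}n^{1/5}$ to the sum. If $f\in\mathcal F_{\lfloor yN\rfloor}$, then its curved blocks contain at most $yN+B_+$ pieces in total. For any $\lambda\ge0$, they therefore contribute at most

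$$\sum_{i\text{ curved}}\bar V_{T,i}(\lambda)+\lambda(yN+B_+)=B_+\{E\bar V_T(\lambda)+\lambda\}+\lambda yN+o_P(N).$$

When $y=\infty$, we take $\lambda=0$ and omit the terms in $\lambda$.

Now let $n\to\infty$, and then let $T\to\infty$ and $\epsilon\to0$. Proposition 2 gives

$$G_n(\beta,y)\le\beta^{-3/5}\{\Phi(\lambda)+\lambda\beta^{-2/5}y\}+o_P(1).$$

The upper bound follows from (11).

*Lower bound.* By monotonicity, we may take $y<\infty$. Fix $(T_0,k_0)$ with $k_0<\beta^{-2/5}yT_0$, and let $(T,k)$ be a large integer multiple of this pair. Then $\psi(T,k)/T\ge\psi(T_0,k_0)/T_0$. By separability, there is a finite set $\mathcal V$ of pinned functions, each with at most $k$ pieces, such that $E\max_{\mathcal V}Q\ge\psi(T,k)-1$.

We first construct a deterministic polygon for use outside the curved blocks. By the tangent at $z$, we mean the supporting line of $f_0$ with slope $f_0'(z+)$. Fix $\gamma>0$, and for $l\le\log_2n$ put $q_l=\lceil\gamma n^{1/5}2^{-l/8}\rceil$. Divide $J_l$ into at most $2q_l$ intervals, each of length at most $|J_l|/q_l$, inside each of which $f_0'$ varies by at most $1/q_l$ of its variation on $J_l$.

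Let $\bar f$ be the minimum of the tangents at all division points and at the ends of all curved blocks. Then

$$0\le\bar f(x)/f_0(x)-1\le C\gamma^{-2}n^{-2/5}\{x(1-x)\}^{-1/4}, \tag{14}$$

except within $1/n$ of 0 and 1, where $f_0\le\bar f\le4$. At each point where $m(x)=0$, we also have $\bar f(x)-f_0(x)=o(n^{-2/5})$.

On each curved block, choose $v_i\in\mathcal V$ to maximize $Q_i$. On this block, define $f$ as the minimum of the two end tangents and the concave polygon

$$\tau_i(x)+m(x_i)h_i^2\big\{v_i((x-x_i)/h_i)+\delta_n\big\}.$$

Put $f=\bar f$ elsewhere. At each end of a curved block, $f$ equals $f_0$ and lies below the tangent on both sides. Thus $f$ is concave on $[0,1]$, and it is positive on $(0,1)$.

The function $f$ has at most $B_+(k+6)+C(\gamma n^{1/5}+\log n)$ pieces. By (12), if $T$ is large and $\gamma$ is small, then $f/\int f\in\mathcal F_{\lfloor yN\rfloor}$ for large $n$. These choices of $T$ and $\gamma$ do not depend on $\epsilon$.

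Consider the region outside the curved blocks. We use $e^s-1-s\le(e^s-1)^2$ for $s\ge0$, the bound (14), and dominated convergence on $\{m=0\}$. Since $|\{m>0\}\setminus\Gamma_+|\le\epsilon$, this region contributes at most $\{C\gamma^{-4}\sqrt\epsilon+o(1)\}n^{1/5}$ to $R(f)$. Its contribution to $\sqrt n\,W(s_f\sqrt{f_0})$ is a centered Gaussian variable of variance $O(n^{1/5})$.

On a curved block, the rescaled end tangents are $t^2/2+o(1)$ and $(T-t)^2/2+o(1)$. Since $v_i$ is pinned, $u_{i,f}=v_i+o(1)$ uniformly. For each of the finitely many possible values of $v_i$, the restriction of $f$ to the block is deterministic. By (13), the block therefore contributes $\beta^{-1}Q_i(v_i)$ to $\sqrt n\,W(s_f\sqrt{f_0})-\beta R(f)$, up to an error whose expected absolute value tends to zero uniformly in $i$.

Now (6), (12), and the law of large numbers give

$$G_n(\beta,y)\ge\beta^{-3/5}\,\frac{A_\epsilon}A\,\frac{\psi(T,k)-1}T-\frac{C\beta\sqrt\epsilon}{A\gamma^4}-o_P(1).$$

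Let $\epsilon\to0$, then let $T\to\infty$, and take the supremum over $(T_0,k_0)$. □

Each $G_n$ is convex in $\beta$, and hence so is $G$. At $\beta=1$, the left and right derivatives of $G$ are

$$-\tfrac35\varphi(y)-\tfrac25y\varphi'(y+)\qquad\text{and}\qquad-\tfrac35\varphi(y)-\tfrac25y\varphi'(y-),$$

respectively. Convexity forces $\varphi'(y+)\ge\varphi'(y-)$, while the concavity of $\varphi$ gives the reverse inequality. Thus $\varphi$ is continuously differentiable, and we may define

$$r(y)=-\partial_\beta G(1,y)=\tfrac35\varphi(y)+\tfrac25y\varphi'(y). \tag{15}$$

Since $\varphi'$ is monotone, it can be bounded by difference quotients of $\varphi$. Proposition 3 then gives

$$y\varphi'(y)\sim4\alpha(y)\quad\text{and}\quad r(y)\sim\alpha(y)\qquad(y\to0). \tag{16}$$

**Theorem 1.** *The function $r$ attains a minimum $r_*>0$. If $f_0$ is concave and satisfies (1), then for every sequence $g_n\to\infty$,*

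$$\sup_{g\ge g_n}\frac{\big|L_g-L(f_0)-N\varphi(g/N)\big|+\big|nK(\hat f_g)-Nr(g/N)\big|}{N\,r(g/N)}\to0$$

*in probability, whichever maximizers $\hat f_g$ are chosen.*

*Proof.* Fix $\delta>0$. The functions $G_n(\beta,\cdot)$ are monotone, and their limit is continuous on $[\delta,\infty]$. The convergence in Proposition 4 is therefore uniform on that interval. Taking $\beta=1$ gives $L_g-L(f_0)=N\varphi(g/N)+o_P(N)$, uniformly over $g\ge\delta N$.

Put $y=g/N$. Since $\hat f_g$ attains $G_n(1,y)$ and is a competitor for every other $\beta$, we have, for $\eta\in(0,1)$,

$$\frac{G_n(1,y)-G_n(1+\eta,y)}\eta\le\frac{R(\hat f_g)}N\le\frac{G_n(1-\eta,y)-G_n(1,y)}\eta .$$

As $\eta\to0$, the corresponding quotients of $G$ tend to $r(y)$ uniformly over $y\ge\delta$, because $\varphi'$ is continuous and eventually zero. Hence $R(\hat f_g)=Nr(g/N)+o_P(N)$, uniformly over $g\ge\delta N$.

For smaller $g$, put $K_g=\min_{\mathcal F_g}K$. The minimum exists by compactness and (3). By the definition of $\Xi_\eta$, for all $g$,

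$$|L_g-L(f_0)+nK_g|\le\eta nK_g+\Xi_\eta,\qquad nK_g\le R(\hat f_g)\le\frac{(1+\eta)nK_g+2\Xi_\eta}{1-\eta}. \tag{17}$$

To identify $K_g$, fix $y$ and let $g\to\infty$ with $n=\lceil(g/(yA))^5\rceil$. By (7), (17), and the first paragraph, every limit point $z$ of $g^4K_g/A^5$ satisfies

$$(1-\eta)z-c_\eta y^4\le-y^4\varphi(y)\le(1+\eta)z+c_\eta y^4,$$

where $c_\eta$ does not depend on $y$. Letting $y\to0$ and then $\eta\to0$ gives $z=1/1440$. Thus

$$nK_g\sim N\alpha(g/N)\qquad(g\to\infty), \tag{18}$$

in which $n$ cancels. This is a free-knot approximation formula of classical type (cf. McClure (1975)).

Since $R(\hat f_g)\ge nK_g$, it follows that $r\ge\alpha>0$. The function $r$ is also continuous, tends to infinity at zero, and eventually equals $3\varphi(\infty)/5$. Hence it attains a positive minimum, and the claim holds over $g\ge\delta N$.

Over $g_n\le g\le\delta N$, divide (17) by $N\alpha(g/N)\ge N\alpha(\delta)$ and use (7), (16), and (18). The relative errors are arbitrarily small with probability arbitrarily close to one, on taking first $\eta$ and then $\delta$ small. □

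*Remark* 1. The density $f_0$ enters Theorem 1 only through the number $A$. Its kinks and linear stretches make no first-order contribution. For the unrestricted ML estimator, $nK$ is asymptotic to three fifths of the log-likelihood ratio. In a regular, correctly specified parametric model, the corresponding factor is one.

## 5 Model Selection Results

Call $(\lambda,\hat g)$ a *selected pair* if $\lambda\ge0$ and $\hat g$ maximizes $L_g-\lambda g$ over $g\in\mathbb N$. We refer to $\lambda$ as the price of a component. The price turns out to measure the derivative in (15), which allows us to eliminate $\varphi$.

**Theorem 2.** *Suppose that $f_0$ is concave and satisfies (1), and that $\lambda_n=o(n)$. Then (2) holds uniformly over all selected pairs with $\lambda\le\lambda_n$.*

*Proof.* By (18), $K_g$ is positive and decreases to zero. By (17), $\{L_g-L(f_0)\}/n\to-K_g$ in probability for each fixed $g$. Since $\lambda_n=o(n)$, the smallest selected $\hat g$ tends to infinity in probability. We may thus choose $g_n\to\infty$ so that every selected $\hat g$ exceeds $3g_n$, with probability tending to one.

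Fix $\eta\in(0,1/4)$. Put $y=\hat g/N$, $g_+=\lceil(1+\eta)\hat g\rceil$, and $g_-=\lfloor(1-\eta)\hat g\rfloor$. The optimality of $\hat g$ gives

$$\frac{L_{g_+}-L_{\hat g}}{g_+-\hat g}\le\lambda\le\frac{L_{\hat g}-L_{g_-}}{\hat g-g_-}.$$

The ratio $r(y')/r(y)$ is bounded for $y'/y\in[1/2,2]$. By Theorem 1 and the mean value theorem, $y$ times either bound therefore equals $y\varphi'(y')+o_P(r(y))$, for some $y'$ with $|y'/y-1|\le2\eta$.

As $\eta\to0$, $y|\varphi'(y')-\varphi'(y)|/r(y)$ tends to zero uniformly. This follows from (16) near zero, from continuity on compact sets, and from Proposition 3 for large $y$. Hence, uniformly over the selected pairs,

$$\lambda y=y\varphi'(y)+o_P(r(y)). \tag{19}$$

Substituting (19) and Theorem 1 into (15) proves (2). □

Theorem 2 suggests the following rule. Take any $\lambda_n\to\infty$ with $\lambda_n=o(n)$, such as $\log n$. Among the selected pairs with $\lambda\le\lambda_n$, choose one that minimizes

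$$\operatorname{crit}(\lambda,\hat g)=3L_{\hat g}+2\lambda\hat g,$$

and call its order $\tilde g$. The rule uses only the sequence of maximized log-likelihoods.

**Theorem 3.** *Suppose that $f_0$ is concave and satisfies (1), that $\lambda_n\to\infty$, and that $\lambda_n=o(n)$. Let $K^*=\inf_{g\in\mathbb N}K(\hat f_g)$.*

*(i) In probability, $nK^*/N\to r_*$ and $K(\hat f_{\tilde g})/K^*\to1$.*

*(ii) For every $\epsilon>0$, there is a fixed price, not depending on $f_0$, for which $P\{K(\hat f_{\hat g})\le(1+\epsilon)K^*\}\to1$.*

*(iii) For the price $\lambda_n$ itself, in probability,*

$$\hat g\sim\frac N{(360\lambda_n)^{1/5}},\qquad \frac{K(\hat f_{\hat g})}{K^*}\sim\frac{\lambda_n^{4/5}}{4\cdot360^{1/5}\,r_*}.$$

*Proof.* Take $g_n\to\infty$ with $g_n=o(N)$. For $g<g_n$, we have $nK(\hat f_g)/N\ge nK_{g_n}/N\to\infty$. Theorem 1 then gives $nK^*/N\to r_*$.

Let $y_0$ be the least minimizer of $r$. Then $\varphi'(y)>\varphi'(y_0)$ for all $y<y_0$, since equality would give $r(y)\le r(y_0)$ by (15). Consequently, the compact set $\{y:\varphi'(y)=\lambda\}$ approaches $y_0$ as $\lambda$ decreases to $\varphi'(y_0)$.

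For fixed $\lambda>0$, relation (19) keeps $\hat g/N$ away from zero and infinity. It then forces $\hat g/N$ to approach $\{y:\varphi'(y)=\lambda\}$ in probability. Theorem 1 and the continuity of $r$ prove (ii).

By Theorem 2, minimizing crit minimizes the loss over the selected pairs, up to a factor $1+o_P(1)$. These pairs eventually include every fixed price, so (i) follows from (ii).

For the price $\lambda_n$, (19) forces $y=\hat g/N\to0$. By (16), $\lambda_ny\sim4\alpha(y)$ and $r(y)\sim\lambda_ny/4$, which gives (iii). □

*Remark* 2. Part (i) is an asymptotic oracle result with the same divergence on both sides, leading constant one, and no bound on $g$. The Bayesian information criterion charges $\log n$ per component. By (iii), it misses the oracle by a factor of exact order $(\log n)^{4/5}$.

*Remark* 3. The loss itself can be estimated. Let $L^{(1)}_\infty$ and $L^{(2)}_\infty$ be the unrestricted maxima on the two halves of the sample. Theorem 1, applied three times, gives

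$$L(f_0)=L_\infty-\frac{L^{(1)}_\infty+L^{(2)}_\infty-L_\infty}{2^{4/5}-1}+o_P(N).$$

Substitution into (2) yields a statistic whose ratio to $nK(\hat f_{\hat g})$ tends to one in probability.

We return finally to the slope heuristic. Let $f_g$ minimize $K$ over $\mathcal F_g$. The minimal penalty is $\operatorname{pen}_{\min}(g)=L_g-L(f_g)$. The ideal penalty is $\operatorname{pen}_{\rm id}(g)=S(\hat f_g)$, since $-L_g+S(\hat f_g)=nK(\hat f_g)-L(f_0)$.

**Proposition 5.** *Suppose that $f_0$ is concave and satisfies (1). Fix $y\in(0,\infty)$, and put $g=\lfloor yN\rfloor$ and $v=\varphi+\alpha$. Then, in probability,*

$$\frac{\operatorname{pen}_{\min}(g)}N\to v(y),\qquad \frac{\operatorname{pen}_{\rm id}(g)}N\to\tfrac85v(y)+\tfrac25yv'(y).$$

*The ratio of the second limit to the first tends to $8/5$ as $y\to\infty$.*

*Proof.* By Lemma 2(i) and (18), $S(f_g)$ has mean zero and variance $O(N)$. Hence $L(f_g)-L(f_0)=-N\alpha(y)+o_P(N)$, and the first limit follows from Theorem 1. The second limit is $\varphi+r=(8\varphi+2y\varphi')/5$. We may replace $\varphi$ by $v$ here, because $8\alpha+2y\alpha'=0$. By Proposition 3, $v(y)\to\varphi(\infty)>0$ and $yv'(y)\to0$. □

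*Remark* 4. The usual factor 2 is correct exactly where $yv'(y)=v(y)$, as would be the case if the minimal penalty were proportional to $g$. It is incorrect for the large models on which the heuristic is usually calibrated.

*Remark* 5. Let $y_*$ be the least point at which $\varphi$ reaches $\varphi(\infty)$. For $3y_*/5\le y<y_*$,

$$\varphi(\infty)-\varphi(y)<(y_*-y)\varphi'(y)\le\tfrac23y\varphi'(y),$$

so $r(y)>r(y_*)$. Every sufficiently small fixed positive price is therefore asymptotically worse than no penalty. By (16), so is every sufficiently large one. We have not determined whether an intermediate price does better, that is, whether $r_*<r(y_*)$, and we have no closed form for $\varphi$. The results above do not depend on either question.
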